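# Convergence of the Iterative Flow Solver: A Total Flow Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can output valid graph flows by predicting flow proportions and passing them to a fixed point iteration. The main theorem of *Solving Graph Flow Problems with Neural Networks: A Lagrangian Duality Approach* states that this iteration converges on every strongly connected graph with balanced demands. The original proof simulates the iteration by a second algorithm and estimates its rate of decay. A shorter route, known from the theory of sandpiles, first constructs a fixed point by linear algebra.

This paper proves the full theorem in a few lines with neither device. If the total flow were unbounded, then every node would eventually receive its demand. From that step onward the total flow could not change, which is a contradiction. The proof cites no earlier result, and it remains valid when the proportions depend on the load.

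## Contents

1. Introduction
2. Related Work
3. Notation and Problem Statement
4. Analyzing the Solver Using Total Flow
5. Evaluation
6. Conclusion
7. Proofs

## 1 Introduction

This paper gives a short proof that the iterative flow solver of [7] converges to a valid flow.

The solver takes a probability distribution on the outgoing edges of each node. In every round, a node subtracts its demand from its inflow and divides any remainder according to this distribution. The training method of [7] needs these rounds to approach a flow which meets all demands. Theorem 2 of that work, its main theorem, gives convergence to a fixed point. Theorem 1 shows that fixed points are valid flows.

Two features make convergence appear difficult. The update is not a strict contraction, and the edges have no capacities to bound the iterates. The earlier arguments respond by producing an explicit upper bound. The proof given here needs no such bound, because it is enough to know when the total flow can grow.

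Section 2 reviews earlier arguments, and section 3 sets up the problem. The results are stated in section 4 and compared with the alternatives in section 5. Section 6 concludes, and section 7 holds all proofs. The main theorem needs only section 3, equation (3), and section 7.2.

## 2 Related Work

Versions of this iteration occur in several fields. This section describes the closest ones and identifies what is borrowed from them.

### 2.1 The Iterative Flow Solver

The analysis in [7, Section 10] introduces an auxiliary algorithm which tracks moving flow and unmet demand. A strong induction with four cases identifies this algorithm with the solver. Two norm lemmas and a comparison with a geometric series then bound the iterates.

This paper keeps the observation that the iterates increase, as well as the summation idea behind Theorem 1. Both are reproved below. The proof of boundedness is replaced entirely.

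### 2.2 Sandpiles and Saturated Systems

The solver is a directed, weighted form of parallel toppling in the divisible sandpile of Levine and Peres [5]; compare the recursion in [3, Lemma 3.1]. The closest earlier result is due to Levine, Murugan, Peres, and Ugurcan [4, Lemma 7.1]. They show that a sandpile on a finite connected undirected graph stabilizes when its mass exactly fills the graph. Their method solves a Poisson equation and applies a least action principle.

Massai, Como, and Fagnani [6] study the directed recursion with an upper limit at each node. These limits make the iterates bounded by definition. Their Proposition 2 collects the Perron–Frobenius facts needed to carry the Poisson method over to directed graphs. Section 5.2 uses the resulting proof as a baseline.

### 2.3 The Spread of Unbounded Activity

In an infinite chip-firing game on a finite connected graph, every node fires infinitely often. This observation is due to Björner, Lovász, and Shor [2]; see [1] for directed graphs. Its analogue for divisible sandpiles appears in the proof of [4, Lemma 2.7]. It is combined with conservation of mass in [4, Lemma 4.2] and [3, Theorem 2.4] to prove stabilization on infinite graphs when the mean supply is *strictly below* the mean demand.

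The propagation step in section 7.2 is this classical observation. The contribution here is to apply it to the total flow on a finite graph, where it also settles the case in which supply *equals* demand. This removes the need for a Poisson equation.

## 3 Notation and Problem Statement

### 3.1 Mathematical Notation

Write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. Unmarked sums run over $[n]$. Inequalities, limits, and the norm $\|\cdot\|_1$ are entry-wise for both vectors and matrices.

### 3.2 Graphs, Demands, and Proportions

Let $G=([n],E)$ be a directed graph, $\mathbf d\in\mathbb R^n$ a demand vector, and $\mathbf P\in\mathbb R^{n\times n}$ a matrix of flow proportions. The hypotheses are exactly those of [7].

**Assumption 1.** Every node of $G$ can be reached from every other node along a directed path.

**Assumption 2.** The demands are balanced: $\sum_i d_i=0$.

**Assumption 3.** The matrix $\mathbf P$ is positive on $E$ and zero elsewhere, and each of its rows sums to one.

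A *valid flow* is a non-negative matrix $\mathbf X$ which vanishes outside $E$ and satisfies

$$\sum_k X_{ki}-\sum_j X_{ij}=d_i\qquad\forall i\in[n].\tag{1}$$

### 3.3 The Solver

Define the *surplus* of node $i$ and the *total flow* by

$$a_i(\mathbf X)=\sum_k X_{ki}-d_i,\qquad T(\mathbf X)=\sum_{i,j}X_{ij}.$$

Since $P_{ij}\ge 0$, the update in [7, equation (4)] can be written as

$$f(\mathbf X)_{ij}=P_{ij}\,a_i(\mathbf X)^+.\tag{2}$$

The solver computes $\mathbf X^{(t+1)}=f(\mathbf X^{(t)})$ starting from $\mathbf X^{(0)}=\mathbf 0$. The symbol $a_i^{(t)}$ abbreviates $a_i(\mathbf X^{(t)})$.

## 4 Analyzing the Solver Using Total Flow

### 4.1 Motivation

The total flow before a round is the sum of the surpluses. The total flow after the round is the sum of their positive parts. Hence the total grows precisely when some node has unmet demand. This one fact gives both correctness and convergence.

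### 4.2 Properties

The two theorems are numbered as in [7] and hold under assumptions 1–3.

**Theorem 1.** Every fixed point of $f$ is a valid flow.

**Theorem 2.** The sequence $(\mathbf X^{(t)})_{t\ge0}$ converges to a fixed point of $f$.

The proofs are in sections 7.1 and 7.2. Convergence implies $\|\mathbf X^{(t+1)}-\mathbf X^{(t)}\|_1\to0$, so the solver's stopping test is eventually met for every tolerance $\epsilon>0$.

### 4.3 Extensions

Neither result in this subsection is needed for the theorems. The first allows a node to change its proportions with its load.

**Proposition 1.** Keep assumptions 1 and 2. Let $\varphi_{ij}:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ be continuous and non-decreasing, unbounded for $(i,j)\in E$, and zero for $(i,j)\notin E$. Suppose $\sum_j\varphi_{ij}(x)=x$ for all $i$ and all $x\ge0$. Then theorems 1 and 2 hold for the update $f(\mathbf X)_{ij}=\varphi_{ij}(a_i(\mathbf X)^+)$.

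The second returns to update (2) and recovers the geometric rate which appears inside the original proof. Let $n\ge2$, and let $L$ be the diameter of $G$, measured in edges. Fix a shortest path for each ordered pair of distinct nodes. Let $\rho>0$ be the smallest product of proportions along any of these paths, and let $D=\sum_i(-d_i)^+$ be the total supply.

**Proposition 2.** For every $t\ge0$, with the convention $0^0=1$,

$$\|\mathbf X^{(t+1)}-\mathbf X^{(t)}\|_1\le D(1-\rho)^{\lfloor t/L\rfloor}.$$

Sections 7.3 and 7.4 prove these propositions.

## 5 Evaluation

The new proof is compared with two baselines. All three arguments use the monotonicity and continuity of $f$. They differ in how they show that the iterates are bounded.

### 5.1 Comparison with the Original Proof

One paragraph of section 7.2 replaces Algorithm 3, Propositions 3 and 4, Lemmas 2 and 3, and the geometric series estimate of [7].

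The replacement also avoids two steps which need repair. Proposition 4 of [7] infers that a sequence tends to zero because it is non-negative and strictly decreasing. The later rate estimate counts flow as absorbed once it reaches an unsaturated sink, although that sink may have too little demand left. The claimed rate is nevertheless correct. It follows from proposition 2 above, since $L<|E|$ and $\rho\ge\prod_{(i,j)\in E}P_{ij}$.

### 5.2 Comparison with the Poisson Equation Proof

The simplest earlier route known to the author is the method of [4, Lemma 7.1], adapted to directed graphs. It has three steps.

1. Solve the singular system $\mathbf z=\mathbf P^\top\mathbf z-\mathbf d$. This requires showing that the range of $\mathbf I-\mathbf P^\top$ contains every vector of sum zero.
2. Make $\mathbf z$ non-negative by adding a large multiple of a stationary vector. This requires the existence of a stationary vector with strictly positive entries.
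3. Check that $Z_{ij}=P_{ij}z_i$ is a fixed point, and prove $\mathbf X^{(t)}\le\mathbf Z$ by induction.

This route is brief when the facts in steps 1 and 2 are quoted. Their standard proofs use a maximum principle, the rank–nullity theorem, the construction of a stationary distribution, and a further argument along paths for its positivity.

The total flow proof uses one argument along paths and one pair of summation identities. Those identities are already needed for theorem 1. It solves no equation and constructs no comparison flow. Proposition 1 confirms that the linear algebra has been eliminated, since the same proof works for nonlinear splitting rules.

## 6 Conclusion

The flow solver converges because its total flow can grow only while some demand is unmet, whereas unbounded growth would meet every demand. This gives the main theorem of [7] under its original hypotheses, without an auxiliary algorithm, a rate estimate, or Perron–Frobenius theory.

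## 7 Proofs

For every matrix $\mathbf X$, we have

$$T(\mathbf X)=\sum_i a_i(\mathbf X),\qquad T(f(\mathbf X))=\sum_i a_i(\mathbf X)^+.\tag{3}$$

The first identity holds because the demands sum to zero. The second holds because each row of $\mathbf P$ sums to one.

### 7.1 Correctness

**Theorem 1.** Every fixed point of $f$ is a valid flow.

*Proof.* Let $\mathbf X=f(\mathbf X)$. By (2), $\mathbf X$ is non-negative and vanishes outside $E$. The two sums in (3) are equal, and $x^+\ge x$, so $a_i(\mathbf X)^+=a_i(\mathbf X)$ for every $i$. Summing (2) over $j$ now gives $\sum_jX_{ij}=a_i(\mathbf X)$, which is (1). $\square$

### 7.2 Convergence

**Theorem 2.** The sequence $(\mathbf X^{(t)})_{t\ge0}$ converges to a fixed point of $f$.

*Proof.* By (2), $f$ is continuous and order-preserving. Since $\mathbf X^{(1)}\ge\mathbf 0=\mathbf X^{(0)}$, induction shows that $\mathbf X^{(t)}$ is non-decreasing in $t$. So is each surplus $a_i^{(t)}$.

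Suppose that $T(\mathbf X^{(t)})$ is unbounded. By (3), $a_i^{(t)}\to\infty$ for some node $i$. For every edge $(i,j)$ we have $P_{ij}>0$, and therefore

$$a_j^{(t+1)}\ \ge\ X_{ij}^{(t+1)}-d_j\ \ge\ P_{ij}\,a_i^{(t)}-d_j\ \longrightarrow\ \infty.$$

By strong connectivity, all $n$ surpluses tend to infinity. For all large $t$ they are thus positive, and (3) gives $T(\mathbf X^{(t+1)})=T(\mathbf X^{(t)})$. The total flow is then eventually constant, a contradiction.

Hence each entry $X_{ij}^{(t)}\le T(\mathbf X^{(t)})$ is non-decreasing and bounded, so $\mathbf X^{(t)}$ has a limit $\mathbf X^*$. Letting $t\to\infty$ in $\mathbf X^{(t+1)}=f(\mathbf X^{(t)})$ gives $\mathbf X^*=f(\mathbf X^*)$. $\square$

### 7.3 Load-Dependent Proportions

*Proof of proposition 1.* The new update is continuous, order-preserving, non-negative, and zero outside $E$. Row $i$ of $f(\mathbf X)$ still sums to $a_i(\mathbf X)^+$, so (3) and section 7.1 apply. In section 7.2, replace the displayed inequality by

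$$a_j^{(t+1)}\ge\varphi_{ij}\big((a_i^{(t)})^+\big)-d_j.$$

The right side tends to infinity with $a_i^{(t)}$, because $\varphi_{ij}$ is non-decreasing and unbounded. The rest of the proof is unchanged. $\square$

### 7.4 Rate of Convergence

The following argument uses a node which has not yet sent any flow. The idea comes from chip-firing, where Tardos [8] uses a node that never fires and Björner and Lovász [1] relate the length of a game to random walks.

*Proof of proposition 2.* Put $u_i^{(\tau)}=(a_i^{(\tau)})^+$ for $\tau\ge0$, and put $\mathbf u^{(-1)}=\mathbf 0$. Then $X_{ij}^{(\tau)}=P_{ij}u_i^{(\tau-1)}$ for all $\tau\ge0$. The increments $\boldsymbol\delta^{(\tau)}=\mathbf u^{(\tau)}-\mathbf u^{(\tau-1)}$ are non-negative and satisfy

$$\|\boldsymbol\delta^{(0)}\|_1=D,\qquad \|\boldsymbol\delta^{(\tau)}\|_1=\|\mathbf X^{(\tau+1)}-\mathbf X^{(\tau)}\|_1.$$

Since $y^+-x^+\le y-x$ whenever $y\ge x$, we also have

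$$\boldsymbol\delta^{(\tau+1)}\le\mathbf a^{(\tau+1)}-\mathbf a^{(\tau)}=\mathbf P^\top\boldsymbol\delta^{(\tau)}.\tag{4}$$

Fix $t$. We may assume $\mathbf X^{(t+1)}\ne\mathbf X^{(t)}$, so the total flow strictly increases at this step. By (3), some node $s$ has $a_s^{(t)}<0$. Monotonicity then gives $\delta_s^{(\tau)}=0$ for all $0\le\tau\le t$. Let $\mathbf Q$ be $\mathbf P$ with row and column $s$ deleted. Iterating (4) on the remaining coordinates yields

$$\|\boldsymbol\delta^{(t)}\|_1\le\sum_{i\ne s}\delta_i^{(0)}\sum_{j\ne s}(\mathbf Q^t)_{ij}.$$

The inner sum is the probability that a random walk with transition matrix $\mathbf P$, started at $i$, avoids $s$ for $t$ steps. From any node other than $s$, the walk follows the chosen path to $s$ with probability at least $\rho$, and this takes at most $L$ steps. Applying this to successive blocks of $L$ steps bounds the inner sum by $(1-\rho)^{\lfloor t/L\rfloor}$. The claim follows from $\|\boldsymbol\delta^{(0)}\|_1=D$. $\square$
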